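\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),leftmargin=*,itemsep=2pt}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Eopt}{\mathcal E^{\mathrm{opt}}_\delta}
\newcommand{\Net}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Lip}{Lip}

\title{The critical budget of data-proximal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
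\maketitle

\begin{abstract}
A data-proximal network post-processes an initial reconstruction while changing the predicted data by at most a budget $\beta$. Frikel, G\"oppel and Haltmeier asked how much such networks gain at a fixed noise level $\delta$. We answer this question for linear problems in Hilbert spaces, with networks ranging over all Lipschitz maps that respect the budget. Under worst-case noise there is a sharp threshold at $\beta=\delta$. Above it, Tikhonov regularization followed by a network comes arbitrarily close to the smallest possible error on every compact signal class. Below it, the excess error that an arbitrary initial reconstruction can guarantee for all compact subclasses of a H\"older source set is exactly the fraction $1-\beta/\delta$ of the classical minimax error, at noise levels that match the spectrum. For $\beta=b\delta$ with $b<1$ we prove converse theorems at each individual signal: after a spectral method, no network reaches a H\"older rate that spectral cut-off does not already reach outside the null space. An analogue holds for smooth strongly convex penalties and exponents below $1/2$. For white noise and polynomially decaying singular values we find the exact asymptotic trade-off on source sets, with a threshold given by Pinsker's constant. In limited-angle tomography of single ellipses, one convergent Tikhonov initialization permits the worst-case error $\mathcal O(\delta^{1/2})$ for every $b>1$, but at best a logarithmic rate for $b\le1$.
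\end{abstract}

\noindent\textbf{Keywords.} Regularization, learned reconstruction, data-proximal network, null-space network, converse results, optimal recovery, limited-angle tomography

\section{Introduction}

Let $A\colon X\to Y$ be a bounded linear operator between real separable Hilbert spaces. We study the recovery of a signal $x$ from data
\begin{equation}\label{eq:ip}
 y=Ax+e,\qquad \|e\|\le\delta,
\end{equation}
by two-step methods $f\circ B$. Here $B\colon Y\to X$ is an initial reconstruction and $f\colon X\to X$ is a network adapted to a class of signals. Frikel, G\"oppel and Haltmeier \cite{FGH} call the network \emph{data-proximal with budget $\beta$} if
\begin{equation}\label{eq:budget}
 \|A(f(z)-z)\|\le\beta\qquad(z\in X).
\end{equation}
They give conditions under which these networks preserve convergence. In experiments with $\beta=\delta$ they find them much more accurate than null-space networks, for which $\beta=0$. They pose the quantitative analysis of this gain at a fixed noise level as an open problem \cite[Section~6]{FGH}. We carry out this analysis for the best networks satisfying \eqref{eq:budget}.

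\subsection{Classical regularization and converse results}

Without a network, the attainable accuracy is well understood. The minimax error on source sets is known exactly, both for deterministic noise \cite{MM,Tautenhahn} and, asymptotically, for white noise \cite{Pinsker,CT}. Converse theorems describe the individual signals at which a method has a given rate. For Tikhonov regularization, Neubauer \cite{Neubauer} characterized them by the decay of a spectral tail. This was extended to general filters in \cite{AEHS,HW}, and Flemming \cite{Flemming} obtained a converse result for convex penalties.

These lower bounds do not apply after post-processing. A network adapted to a small class can beat the minimax error of a source set, and an unconstrained network adapted to one signal simply returns that signal. A lower bound at a single signal must therefore come from \eqref{eq:budget} alone. The set of corrections allowed by \eqref{eq:budget} is unbounded when the problem is ill-posed, so it is not clear in advance that any restriction on the rate remains.

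\subsection{Learned post-processing}

Null-space networks \cite{SAH19,HH}, regularizing networks \cite{SAH20} and data-proximal networks \cite{FGH} inherit convergence rates from the initial regularization under suitable assumptions. For fixed networks with radial clipping, the bound in \cite[Corollary~3.14]{FGH} is at best of the order of the initial error. Keltsch et al.\ \cite{Keltsch} show that a null-space network retains the error of the pseudoinverse outside the null space, and they name data-proximal networks as a remedy. To our knowledge, it has not been determined how large the budget must be for this remedy to work.

\subsection{Invisible singularities}

The question is particularly relevant in limited-angle tomography. Singularities whose directions lie outside the measured wedge are invisible \cite{Quinto}. For compactly supported images the operator is nevertheless injective, with exponentially small singular values \cite{Louis}. Null-space networks then do nothing, while data-proximal networks can alter invisible features at a very small cost in the data \cite[Remark~4.4]{FGH}. One might expect a small fraction of the noise level to be a sufficient budget for recovering such features. For spectral initializations and worst-case noise, we show that no fixed fraction below one gives a H\"older rate.

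\subsection{Contributions and outline}

Write $\beta=b\delta$, and let $\delta^s$ be the classical rate on a H\"older source set. The main results are as follows.

\begin{enumerate}[label=(\arabic*)]
\item For $b>1$ the budget costs nothing. With a suitable Tikhonov initialization, the best worst-case error on any compact class equals that of all reconstruction methods (Theorem~\ref{thm:above}).
\item Suppose the initial reconstruction is arbitrary but is chosen before the subclass of the source set to be learned. The least excess error that can be guaranteed is exactly $(1-b)_+\delta^s$, provided $\delta^{1-s}$ lies in the spectrum of $(A^*A)^{1/2}$ (Theorem~\ref{thm:exact}). For Tikhonov initialization, $s<2/3$ and $b\le1$, we give two-sided bounds in $b$, $\delta$ and the regularization parameter (Theorem~\ref{thm:tikhonov}).
\item For $b<1$ the classical converse theorems survive arbitrary post-processing. This holds at every signal for spectral methods, and for almost every choice of signs of the singular coefficients if $A$ is compact and the method is arbitrary (Theorem~\ref{thm:converse}). It also holds at every signal for smooth strongly convex penalties and $s<1/2$ (Theorem~\ref{thm:convex}).
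\item For white noise and polynomially decaying singular values, we compute the asymptotic minimax cost of the budget on source sets (Theorem~\ref{thm:white}).
\item In limited-angle tomography with spectral initialization and $b<1$, a H\"older rate is possible only at images without invisible singularities in the interior of the domain (Theorem~\ref{thm:micro}). For ellipses, the rate changes from at best logarithmic to $\mathcal O(\delta^{1/2})$ as $b$ passes one (Corollary~\ref{cor:ellipse}).
\end{enumerate}

As in the theory of \cite{FGH}, a network is a Lipschitz map. It may depend on $\delta$ and on the signal class. The lower bounds hold for all maps satisfying \eqref{eq:budget}, hence for every architecture and training procedure. The upper bounds are existence results and do not estimate network size or the number of training samples. In the white noise section we allow measurable maps.

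Section~\ref{sec:prelim} reduces the problem to a distance estimate. Sections~\ref{sec:gain} and~\ref{sec:converse} treat fixed noise levels and converse results. Section~\ref{sec:white} treats white noise, Section~\ref{sec:ct} tomography, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Worst-case errors and source conditions}

We call $y$ \emph{admissible} for $x$ if $\|y-Ax\|\le\delta$. For a nonempty set $M\subseteq X$ and a map $R\colon Y\to X$, let
\[
 \err_\delta(R,M)\coloneqq\sup\{\|R(y)-x\|: x\in M,\ y\text{ admissible for }x\},
 \qquad \Eopt(M)\coloneqq\inf_R\err_\delta(R,M),
\]
where the infimum is over all maps. Choosing any element of $M$ for which $y$ is admissible gives
\begin{equation}\label{eq:modulus}
 \Eopt(M)\le\sup\{\|x-x'\|:x,x'\in M,\ \|A(x-x')\|\le2\delta\}.
\end{equation}

\begin{lemma}[Lipschitz methods suffice]\label{lem:lip}
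If $M$ is compact, the infimum defining $\Eopt(M)$ can be restricted to Lipschitz maps.
\end{lemma}

\begin{proof}
Let $M(y,t)=\{x\in M:\|Ax-y\|\le t\}$, and let $\rho(t)$ be the supremum over $y$ of the Chebyshev radii of these sets. Then $\Eopt(M)=\rho(\delta)$. Suppose $t_n\downarrow\delta$ and $M(y_n,t_n)\neq\varnothing$. Along a subsequence, $y_n$ converges weakly to some $y$. All accumulation points of sequences $x_n\in M(y_n,t_n)$ then lie in $M(y,\delta)$. By compactness, $M(y_n,t_n)$ eventually lies in any given neighborhood of $M(y,\delta)$. Hence $\rho(t)\to\rho(\delta)$ as $t\downarrow\delta$.

Given $\eta>0$, choose $x_1,\dots,x_n\in M$ such that every $x\in M$ satisfies $\|x-x_i\|\le\eta$ and $\|A(x-x_i)\|\le\eta$ for some $i$. Let $c(y,t)$ be the Chebyshev center of $\{x_i:\|Ax_i-y\|\le t\}$, or zero if this set is empty. Put $R(y)=\eta^{-1}\int_{\delta+\eta}^{\delta+2\eta}c(y,t)\,dt$. The function $c$ takes finitely many values, and $c(y,t)\ne c(y',t)$ only for $t$ in a set of measure at most $n\|y-y'\|$. Thus $R$ is Lipschitz, and $\err_\delta(R,M)\le\rho(\delta+2\eta)+\eta$.
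\end{proof}

Let $|A|=(A^*A)^{1/2}$, and let $E_\sigma$ be its spectral projection for the interval $(0,\sigma]$. Throughout, $\nu>0$ and $s\in(0,1)$ are related by $s=\nu/(1+\nu)$, so that $\sigma=\delta^{1-s}$ satisfies $\sigma^\nu=\delta/\sigma=\delta^s$. We use the source set and the spectral tail space
\[
 S_\nu\coloneqq\{|A|^\nu v:\|v\|\le1\},\qquad
 X_\nu\coloneqq\Bigl\{x\in X:|x|_\nu\coloneqq\sup_{\sigma>0}\sigma^{-\nu}\|E_\sigma x\|<\infty\Bigr\}.
\]
Spectral cut-off at level $\sigma$ recovers $P_{\ker(A)^\perp}x$ with error at most $\|E_\sigma x\|+\delta/\sigma$. For $x\in X_\nu$ and $\sigma=\delta^{1-s}$ this is $\mathcal O(\delta^s)$.

Tikhonov regularization is denoted by $T_\alpha=(A^*A+\alpha)^{-1}A^*$, and $r_\alpha=\id-T_\alpha A=\alpha(A^*A+\alpha)^{-1}$. Expanding the Tikhonov functional around its minimizer gives, for admissible $y$,
\begin{equation}\label{eq:tik}
 \|A(x-T_\alpha y)\|^2+\alpha\|x-T_\alpha y\|^2\le\delta^2+\alpha\|x\|^2.
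\end{equation}

\subsection{Data-proximal networks and the defect}

For $\beta\ge0$, let $\Net_\beta$ be the set of Lipschitz maps satisfying \eqref{eq:budget}. For $\beta>0$ these are exactly the Lipschitz data-proximal null-space networks \cite[Lemmas~3.2 and~3.4]{FGH}, and $\Net_0$ is the set of null-space networks.

The allowed corrections form the closed, convex, symmetric set $K_\beta=\{h\in X:\|Ah\|\le\beta\}$. Let $P_\beta$ be the metric projection onto $K_\beta$, and let $d_\beta(w)=\|w-P_\beta(w)\|$. The function $d_\beta$ is convex, even, $1$-Lipschitz and invariant under translations in $\ker(A)$.

\begin{definition}[Best network error and defect]
For a map $B\colon Y\to X$ and a nonempty set $M\subseteq X$, put
\begin{align*}
 \E_{\delta,\beta}(B,M)&\coloneqq\inf_{f\in\Net_\beta}\err_\delta(f\circ B,M),\\
 D_{\delta,\beta}(B,M)&\coloneqq\sup\{d_\beta(x-B(y)):x\in M,\ y\text{ admissible for }x\}.
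\end{align*}
We call $D_{\delta,\beta}$ the \emph{defect}. If $M=\{x\}$, we write $x$ in place of $M$.
\end{definition}

\begin{lemma}[Distance bounds]\label{lem:dist}
For $w,z\in X$, $p\in Y$ and $\sigma>0$:
\begin{enumerate}
\item $d_\beta(w)\le\max\{d_\beta(z+w),d_\beta(z-w)\}$;
\item $d_\beta(w)\le(1-\beta/\|Aw\|)\,\|w\|$ if $\|Aw\|>\beta$;
\item $\|AE_\sigma w\|\le\beta+\sigma\,d_\beta(w)$;
\item $\langle p,Aw\rangle\le\beta\|p\|+\|A^*p\|\,d_\beta(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $d_\beta$ is convex and even, and (b) because $\beta w/\|Aw\|\in K_\beta$. For (c) and (d), write $w=h+(w-h)$ with $h=P_\beta(w)$, and use $\|AE_\sigma h\|\le\|Ah\|\le\beta$ and $\|AE_\sigma\|\le\sigma$.
\end{proof}

The next result separates the error caused by the data from the error caused by the budget.

\begin{proposition}[Error decomposition]\label{prop:split}
\leavevmode
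\begin{enumerate}
\item Every map $f$ satisfying \eqref{eq:budget} has $\err_\delta(f\circ B,M)\ge D_{\delta,\beta}(B,M)$. For a single signal, $\E_{\delta,\beta}(B,x)=D_{\delta,\beta}(B,x)$, and the infimum is attained.
\item Let $M$ be compact and $B=g(A^*A)A^*$, where the Borel function $g$ is bounded above and below by positive constants on $[0,\|A\|^2]$. Then
\[
 \max\{\Eopt(M),D_{\delta,\beta}(B,M)\}\le\E_{\delta,\beta}(B,M)\le\Eopt(M)+D_{\delta,\beta}(B,M).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The lower bounds follow from the definitions, since $f(z)-z\in K_\beta$. For any $F\colon X\to X$, the map $f(z)=z+P_\beta(F(z)-z)$ satisfies \eqref{eq:budget}. Since $P_\beta$ is nonexpansive, $f$ is Lipschitz if $F$ is, and
\begin{equation}\label{eq:project}
 \|f(z)-x\|\le\|P_\beta(F(z)-z)-P_\beta(x-z)\|+d_\beta(x-z)\le\|F(z)-x\|+d_\beta(x-z).
\end{equation}
The choice $F\equiv x$ completes (a).

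For (b), let $R\colon Y\to X$ be Lipschitz and $\alpha>0$. The bounded operator $L=(A^*A+\alpha)^{-1}g(A^*A)^{-1}$ satisfies $LB=T_\alpha$. If $y$ is admissible for $x$, then by \eqref{eq:tik} the vector $AT_\alpha y$ lies within $\sqrt\alpha\,\|x\|$ of a vector admissible for $x$. Hence $F=R\circ AL$ satisfies
\[
 \|F(By)-x\|\le\err_\delta(R,M)+\Lip(R)\sqrt\alpha\,\|x\|.
\]
Insert this in \eqref{eq:project}, let $\alpha\to0$, and apply Lemma~\ref{lem:lip}.
\end{proof}

\section{The gain at a fixed noise level}\label{sec:gain}

\subsection{Budgets above the noise level}

\begin{theorem}[No loss above the threshold]\label{thm:above}
Let $M\subseteq X$ be compact.
\begin{enumerate}
\item If $\beta^2\ge\delta^2+\alpha\max_{x\in M}\|x\|^2$, then $\E_{\delta,\beta}(T_\alpha,M)=\Eopt(M)$.
\item There is a parameter choice with $\alpha(\delta)\to0$ and $\delta^2/\alpha(\delta)\to0$ such that, for every $b>1$ and all sufficiently small $\delta$,
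\[
 \E_{\delta,b\delta}(T_{\alpha(\delta)},M')=\Eopt(M')\qquad\text{for all compact }M'\subseteq M.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:split}(b), it suffices to show that the defect on $M$ vanishes. In (a) this follows from \eqref{eq:tik}. For (b), note that $\|A(x-T_\alpha y)\|\le\delta+\|Ar_\alpha x\|$. The operators $\alpha^{-1/2}Ar_\alpha$ have norm at most $1/2$ and converge strongly to zero as $\alpha\to0$. They therefore converge uniformly on $M$. For $\alpha=n\delta^2$ with fixed $n$, this gives $\sup_{x\in M}\|Ar_\alpha x\|=o(\delta)$. The same remains true if $n=n(\delta)$ tends to infinity sufficiently slowly.
\end{proof}

The parameter choice in (b) satisfies the usual conditions for convergence of Tikhonov regularization \cite{EHN}.

\subsection{Arbitrary initial reconstructions}

In a two-step method, the initial reconstruction uses a generic prior and the network supplies the specific one. We model this by choosing $B$ with knowledge of $S_\nu$ only, and then adapting the network to a subclass $M\subseteq S_\nu$.

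\begin{theorem}[Exact cost of the budget]\label{thm:exact}
Let $\nu,\delta>0$ and $b\ge0$.
\begin{enumerate}
\item For every $\eta>0$ there is a bounded linear $B$ such that, for all compact $M\subseteq S_\nu$,
\[
 \E_{\delta,b\delta}(B,M)\le(1-b)_+\,\delta^s+\min\{b,1\}\,\Eopt(M)+\eta.
\]
\item If $\delta^{1-s}$ belongs to the spectrum of $|A|$, then
\begin{equation}\label{eq:exact}
 \inf_{B\colon Y\to X}\ \sup_{M\subseteq S_\nu\ \mathrm{compact}}
 \bigl[\E_{\delta,b\delta}(B,M)-\Eopt(M)\bigr]=(1-b)_+\,\delta^s,
\end{equation}
where the infimum is over all, possibly nonlinear, maps.
\end{enumerate}
\end{theorem}

\begin{proof}
We first recall the optimal filter for $S_\nu$; see \cite{MM,Tautenhahn}. Let $\hat v$ minimize
\[
 v'\mapsto s\delta^{-2}\|A|A|^\nu v'-y\|^2+(1-s)\|v'\|^2,
\]
and put $B^0y=|A|^\nu\hat v$. Then $B^0=g_0(A^*A)A^*$ with $g_0(\lambda)=\lambda^\nu/(\lambda^{1+\nu}+\delta^2/\nu)$. If $y$ is admissible for $x=|A|^\nu v$ and $\|v\|\le1$, the functional is at most one at $v$. Consequently
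\[
 s\delta^{-2}\||A|^{1+\nu}(v-\hat v)\|^2+(1-s)\|v-\hat v\|^2\le1.
\]
The weighted inequality of arithmetic and geometric means gives $s\delta^{-2}\sigma^{2+2\nu}+1-s\ge\delta^{-2s}\sigma^{2\nu}$ for $\sigma\ge0$. Thus $\|x-B^0y\|\le\delta^s$, which proves (a) for $b=0$.

By monotonicity in $b$, it remains to prove (a) for $0<b\le1$. Set
\[
 \delta'=(\delta^2+\alpha\|A\|^{2\nu})^{1/2},\qquad t=b\delta/\delta',\qquad B=(1-t)B^0+tT_\alpha,
\]
with $\alpha>0$ so small that $(b-t)\delta^s\le\eta/2$. The filter of $B$ is bounded below by a positive constant, so $LB=T_\alpha$ for a bounded operator $L$. Given $M$, Theorem~\ref{thm:above}(a) provides $f'\in\Net_{\delta'}$ with $\err_\delta(f'\circ T_\alpha,M)\le\Eopt(M)+\eta/2$. The map $f(z)=z+t(f'(Lz)-Lz)$ belongs to $\Net_{b\delta}$, and
\[
 f(By)=(1-t)B^0y+tf'(T_\alpha y).
\]
The triangle inequality proves (a), and with it the upper bound in \eqref{eq:exact}.

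For the lower bound, let $b<1$, $\sigma=\delta^{1-s}$ and $\kappa>1$. Choose a unit vector $v$ in the spectral subspace of $|A|$ for $[\sigma/\kappa,\kappa\sigma]$, and put $w=\kappa^{-1-\nu}|A|^\nu v$. Then $\pm w\in S_\nu$ and $\kappa^{-2-2\nu}\delta\le\|Aw\|\le\delta$. The data $y=0$ are admissible for both signs. Lemma~\ref{lem:dist}(a) and (c) give
\[
 \max_\pm d_{b\delta}(\pm w-B(0))\ge d_{b\delta}(w)\ge(\kappa^{-2-2\nu}-b)\,\delta^s/\kappa.
\]
Take $M=\{w\}$ or $M=\{-w\}$, for which $\Eopt(M)=0$, and let $\kappa\downarrow1$.
\end{proof}

\begin{remark}[Interpretation]
Relative to the classical bound $\delta^s$, the largest possible gain on $M$ is $\delta^s-\Eopt(M)$. A budget $b\delta$ with $b\le1$ secures the fraction $b$ of this gain, up to $\eta$, for all $M$ with one initialization. No initialization guarantees a larger fraction. If $A$ is compact and the ratios of consecutive singular values tend to one, the same proof gives \eqref{eq:exact} for all $\delta$ up to a term $o(\delta^s)$.
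\end{remark}

\subsection{Tikhonov initialization}

We now fix the initial method and determine the dependence on its parameter. The first estimate applies up to and including $\beta=\delta$.

\begin{lemma}[Remaining bias]\label{lem:bias}
If $\beta\le\delta$ and $\|AE_\sigma x\|\ge2\delta$, then
$\displaystyle D_{\delta,\beta}(T_\alpha,x)\ge\frac{\delta}{\sigma}\cdot\frac{\alpha}{\sigma^2+\alpha}$.
\end{lemma}

\begin{proof}
Let $\theta=\delta/\|AE_\sigma x\|\le1/2$ and $y=Ax-\theta AE_\sigma x$. Then $E_\sigma(x-T_\alpha y)=(\theta+(1-\theta)r_\alpha)E_\sigma x$. On the range of $E_\sigma$, the multiplier is at least $\theta(1+\alpha/(\sigma^2+\alpha))$. Hence $\|AE_\sigma(x-T_\alpha y)\|\ge\delta+\delta\alpha/(\sigma^2+\alpha)$, and Lemma~\ref{lem:dist}(c) applies.
\end{proof}

\begin{theorem}[Two-sided error bound]\label{thm:tikhonov}
Let $0<s<2/3$, and let $M\subseteq X$ be compact with $\sup_{x\in M}|x|_\nu<\infty$. Assume that some $x\in M$ satisfies $\liminf_{\sigma\to0}\sigma^{-\nu}\|E_\sigma x\|>0$. Then, for all sufficiently small $\delta$, all $b\in[0,1]$ and all $0<\alpha\le\delta^{2-2s}$,
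\begin{equation}\label{eq:twosided}
 \E_{\delta,b\delta}(T_\alpha,M)\asymp\Eopt(M)+(1-b)^{3/2}\frac{\delta}{\sqrt\alpha}+\frac{\alpha}{\delta^2}\,\delta^{3s}.
\end{equation}
For $\alpha>\delta^{2-2s}$, the left-hand side is at least a constant multiple of $\delta^s$. The constants do not depend on $\delta$, $b$ or $\alpha$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:split}(b), we have to compare the defect $D=D_{\delta,\beta}(T_\alpha,M)$, where $\beta=b\delta$, with the last two terms.

\emph{Upper bound.} Components in $\ker(A)$ do not affect the defect and can be dropped. Put $\sigma=\delta^{1-s}$, $x_1=E_\sigma x$ and $x_2=x-x_1$. Then
\[
 x-T_\alpha(Ax+e)=w+r_\alpha x_2,\qquad w=x_1-T_\alpha(Ax_1+e).
\]
Since $\nu<2$,
\[
 \|r_\alpha x_2\|\le\sum_{j\ge0}\alpha(2^j\sigma)^{-2}\|E_{2^{j+1}\sigma}x\|\lesssim\alpha\sigma^{\nu-2}=\alpha\delta^{3s-2}.
\]
Let $\Theta^2=\delta^2+\alpha\|x_1\|^2$. If $\|Aw\|\le\beta$, then $d_\beta(w)=0$. Otherwise, \eqref{eq:tik} gives
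\[
 \alpha\|w\|^2\le\Theta^2-\beta^2,\qquad 1-\frac{\beta}{\|Aw\|}\le1-\frac{\beta^2}{\Theta^2}\le\frac{\Theta^2-\beta^2}{\delta^2}.
\]
Moreover, $\Theta^2-\beta^2\lesssim(1-b)\delta^2+\alpha\delta^{2s}$. By Lemma~\ref{lem:dist}(b),
\[
 d_\beta(w)\le\frac{(\Theta^2-\beta^2)^{3/2}}{\delta^2\sqrt\alpha}\lesssim(1-b)^{3/2}\frac\delta{\sqrt\alpha}+\alpha\delta^{3s-2}.
\]

\emph{Lower bound.} Let $x$ be the signal in the assumption. Its tail is bounded above and below by multiples of $\sigma^\nu$. Hence there is $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:window}
 \|(E_\sigma-E_{\kappa\sigma})x\|\gtrsim\sigma^\nu\qquad\text{for all small }\sigma.
\end{equation}
In particular $\|AE_\sigma x\|\gtrsim\sigma^{1+\nu}$, so Lemma~\ref{lem:bias} applies with $\sigma=C\delta^{1-s}$ for a large fixed $C$. It yields $D\gtrsim\min\{\alpha\delta^{3s-2},\delta^s\}$. This gives the last term in \eqref{eq:twosided} and the assertion for large $\alpha$.

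If $\alpha\ge(1-b)\delta^{2-2s}$, the middle term is at most the last one. Otherwise $\tau=(2\alpha/(1-b))^{1/2}\le\sqrt2\,\delta^{1-s}$ is small. By \eqref{eq:window}, the range of $E_{\tau/\kappa}-E_\tau$ contains a vector $v$ with $\|Av\|=\delta$. On this range $r_\alpha\le(1-b)/2$. Thus $n=T_\alpha Av$ satisfies $\|An\|-\beta\ge(1-b)\delta/2$. Using the data $Ax\pm Av$ and Lemma~\ref{lem:dist}(a) and (c), we obtain
\[
 D\ge\max_\pm d_\beta(r_\alpha x\pm n)\ge d_\beta(n)\ge\frac{\kappa(1-b)\delta}{2\tau}\gtrsim(1-b)^{3/2}\frac\delta{\sqrt\alpha}.\qedhere
\]
\end{proof}

\begin{remark}[Three regimes]
Under these assumptions, for $b<1$ the choice $\alpha=(1-b)\delta^{2-2s}$ is order optimal and leaves a defect of order $(1-b)\delta^s$. Thus the classical parameter should be reduced as the budget grows. For $b=1$, the classical parameter still leaves a defect of order $\delta^s$. Under the convergence condition $\delta^2/\alpha\to0$, smaller parameters reduce it to $\delta^{3s}$ times a factor that diverges arbitrarily slowly, and no further. For $b>1$ the defect can be made zero by Theorem~\ref{thm:above}.
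\end{remark}

\section{Converse results below the noise level}\label{sec:converse}

A minimax bound leaves room for large gains at favorable signals. We now exclude such gains in the rate when $b<1$.

\begin{definition}[Attainable rate]
Let $(B_\delta)_{\delta>0}$ be a family of maps $Y\to X$. The rate $s$ is \emph{attainable at $x$ with relative budget $b$} if $D_{\delta,b\delta}(B_\delta,x)=\mathcal O(\delta^s)$ as $\delta\to0$.
\end{definition}

By Proposition~\ref{prop:split}(a), this holds exactly when some maps $f_\delta$ with budget $b\delta$ satisfy $\err_\delta(f_\delta\circ B_\delta,x)=\mathcal O(\delta^s)$. These maps are allowed to depend on $x$.

\subsection{Spectral and arbitrary methods}

We call $(B_\delta)$ \emph{spectral} if $B_\delta(y)=g_{\delta,y}(A^*A)A^*y$ with bounded Borel functions $g_{\delta,y}$. This covers Tikhonov regularization and spectral cut-off with any parameter choice. It also covers the Landweber and conjugate gradient iterations, started at zero, with any stopping rule.

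\begin{theorem}[Converse theorem]\label{thm:converse}
Let $0\le b<1$, $0<s<1$ and $x\in X\setminus X_\nu$.
\begin{enumerate}
\item If $(B_\delta)$ is spectral, the rate $s$ is not attainable at $x$ with relative budget $b$.
\item Let $A$ be compact with right singular vectors $v_k$, and let $(B_\delta)$ be arbitrary. For independent uniform signs $\epsilon_k$, put $x^\epsilon=\sum_k\epsilon_k\langle x,v_k\rangle v_k$. Almost surely, the rate $s$ is not attainable at $x^\epsilon$ with relative budget $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Delta(\sigma)=\|AE_\sigma x\|$. We have
\begin{equation}\label{eq:dyadic}
 \|(E_\sigma-E_{\sigma/2})x\|\le2\Delta(\sigma)/\sigma.
\end{equation}
If $\Delta(\sigma)=\mathcal O(\sigma^{1+\nu})$, summation would give $x\in X_\nu$. Hence there are $\tau_n\downarrow0$ such that $\delta_n=\Delta(\tau_n)>0$ satisfies $\delta_n^{1-s}/\tau_n\to\infty$. Note that $\delta_n\to0$.

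For (a) we use the truncated signal, as in the classical converse argument \cite[Theorem~3.1]{HW}. If $\delta=\Delta(\sigma)>0$, then $y=A(x-E_\sigma x)$ is admissible for $x$, and $E_\sigma B_\delta(y)=0$. Lemma~\ref{lem:dist}(c) gives
\begin{equation}\label{eq:erase}
 D_{\delta,b\delta}(B_\delta,x)\ge(1-b)\Delta(\sigma)/\sigma\qquad\text{for }\delta=\Delta(\sigma).
\end{equation}
For $\sigma=\tau_n$, the right-hand side is not $\mathcal O(\delta_n^s)$.

For (b), note that $\Delta$ does not depend on the signs. Let $\mathcal F_n$ be generated by the finitely many signs whose singular values exceed $\tau_n$. The admissible data $y_n=A(x^\epsilon-E_{\tau_n}x^\epsilon)$ depend only on these signs. In particular,
\[
 G_n=\bigl\{d_{b\delta_n}(x^\epsilon-B_{\delta_n}(y_n))\ge(1-b)\delta_n/\tau_n\bigr\}
\]
is measurable. Reversing all remaining signs preserves the distribution, fixes $y_n$, and negates $E_{\tau_n}x^\epsilon$. By Lemma~\ref{lem:dist}(a) and (c), at least one of the two sign sequences belongs to $G_n$. Thus $\mathbb P(G_n\mid\mathcal F_n)\ge1/2$.

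For $H_m=\bigcup_{n\ge m}G_n$ it follows that $\mathbb P(H_m\mid\mathcal F_n)\ge1/2$ whenever $n\ge m$. By L\'evy's zero--one law, these conditional probabilities converge almost surely to the indicator of $H_m$. Hence $\mathbb P(H_m)=1$ for every $m$, and almost surely infinitely many $G_n$ occur.
\end{proof}

By (a), a H\"older rate attained with $b<1$ after a spectral method is already attained on $\ker(A)^\perp$ by spectral cut-off alone.

\subsection{Convex variational regularization}

The converse at every signal does not depend on a spectral representation. Let $J\colon X\to\R$ be differentiable and $m$-strongly convex, with $m>0$ and $\Lambda$-Lipschitz gradient. The penalty may itself have been learned. Let $z_\gamma(y)$ minimize $\frac12\|Az-y\|^2+\gamma J(z)$, and let $x^\dagger$ minimize $J$ on $x+\ker(A)$.

\begin{theorem}[Converse theorem for convex penalties]\label{thm:convex}
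Let $0\le b<1$ and $0<s<1/2$. Let $B_\delta(y)=z_{\gamma(\delta,y)}(y)$ with any positive parameter choice. If the rate $s$ is attainable at $x$ with relative budget $b$, then
\[
 \err_\delta(z_\gamma,x^\dagger)=\mathcal O(\delta^s)\qquad\text{for }\gamma=\delta^{2-2s}.
\]
\end{theorem}

\begin{proof}
The defect depends on $x$ only through $Ax$, so we may assume $x=x^\dagger$.

\emph{Step 1: a distance function.} As in the theory of variational source conditions \cite{Flemming}, consider
\[
 \Psi(t)=\max_{v\in X}\{J(x)-J(v)-t\|A(x-v)\|\},\qquad t>0.
\]
Let $v_t$ be the maximizer and $\delta_t=\|A(x-v_t)\|$. The function $\Psi$ is bounded, convex and nonincreasing, and $-\delta_t$ is a subgradient at $t$. Strong convexity gives
\begin{equation}\label{eq:psi}
 \tfrac m2\|x-v_t\|^2\le\Psi(t).
\end{equation}
Since $t\delta_t\le J(x)-\min J$, we have $\delta_t\to0$ as $t\to\infty$. The $v_t$ are bounded, and their weak accumulation points lie in $x+\ker(A)$. Hence $\liminf J(v_t)\ge J(x)$, so $\Psi(t)\to0$ and $\Psi(t)=\int_t^\infty\delta_r\,dr$. The optimality condition provides $p_t\in Y$ with
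\[
 \nabla J(v_t)=A^*p_t,\qquad\|p_t\|\le t,\qquad\langle p_t,A(x-v_t)\rangle=t\delta_t.
\]

\emph{Step 2: testing the budget.} Let $t$ be large and suppose $\delta=\delta_t>0$. The data $y=Av_t$ are admissible for $x$. Put
\[
 z=B_\delta(y),\qquad q=A(v_t-z),\qquad p'=q/\gamma(\delta,y),\qquad\zeta=\|v_t-z\|.
\]
Then $\nabla J(z)=A^*p'$, and strong convexity gives $\langle p_t-p',q\rangle\ge m\zeta^2$.

Let $\eta=(1-b)/4$. Define $\tilde p=p'$ if $\|p'\|\le\eta t$, and $\tilde p=p_{\eta t}$ otherwise. In both cases $\|\tilde p\|\le\min\{\eta t,\|p'\|\}$. Since $p'$ is a positive multiple of $q$, we obtain $\langle p'-\tilde p,q\rangle\ge0$. The vector $p=p_t-\tilde p$ therefore satisfies
\[
 \langle p,A(x-z)\rangle=\langle p,A(x-v_t)\rangle+\langle p,q\rangle\ge(1-\eta)t\delta+m\zeta^2,
 \qquad\|p\|\le(1+\eta)t.
\]
Moreover, $A^*p$ equals $\nabla J(v_t)-\nabla J(z)$ or $\nabla J(v_t)-\nabla J(v_{\eta t})$. By \eqref{eq:psi},
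\[
 \|A^*p\|\le\Lambda\zeta+\Lambda\bigl(8\Psi(\eta t)/m\bigr)^{1/2}.
\]
By assumption $d_{b\delta}(x-z)\le C\delta^s$. Apply Lemma~\ref{lem:dist}(d) and use $(1-\eta)-(1+\eta)b\ge2\eta$ to get
\[
 2\eta t\delta+m\zeta^2\le C\Lambda\delta^s\Bigl(\zeta+\bigl(8\Psi(\eta t)/m\bigr)^{1/2}\Bigr).
\]
Absorbing the term containing $\zeta$ yields
\begin{equation}\label{eq:recursion}
 t\delta_t\lesssim\delta_t^{2s}+\delta_t^s\,\Psi(\eta t)^{1/2}.
\end{equation}

\emph{Step 3: decay of $\Psi$.} Put $\theta=1/(2-2s)<1$ and $\kappa=2s/(1-2s)$. For all large $t$, including those with $\delta_t=0$, inequality \eqref{eq:recursion} implies
\[
 \delta_t\lesssim t^{-1/(1-2s)}+t^{-1/(1-s)}\Psi(\eta t)^\theta.
\]
Integration and monotonicity give $\Psi(t)\lesssim t^{-\kappa}+t^{-s/(1-s)}\Psi(\eta t)^\theta$. Since $\kappa(1-\theta)=s/(1-s)$, the function $G(t)=t^\kappa\Psi(t)$ satisfies $G(t)\lesssim1+G(\eta t)^\theta$ for large $t$. The finite quantity $G^*(T)=\sup_{t\le T}G(t)$ thus satisfies $G^*(T)\lesssim1+G^*(T)^\theta$ uniformly in $T$. Hence $\Psi(t)\lesssim t^{-\kappa}$.

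\emph{Step 4: the rate.} This step is standard. Let $y$ be admissible, $z=z_\gamma(y)$ and $\rho=\|Az-y\|$. By minimality, strong convexity and the definition of $\Psi$,
\[
 \frac m2\|z-x\|^2\le\frac{\delta^2-\rho^2}{2\gamma}+\Psi(t)+t(\rho+\delta)
 \le\frac{\delta^2}{2\gamma}+\Psi(t)+t\delta+\frac{\gamma t^2}2.
\]
For $\gamma=\delta^{2-2s}$ and $t=\delta^{2s-1}$, each term is $\mathcal O(\delta^{2s})$.
\end{proof}

Nonsmooth penalties such as total variation are not covered by Theorem~\ref{thm:convex}. They are covered by Theorems~\ref{thm:exact}(b), \ref{thm:converse}(b) and~\ref{thm:any}, which concern suitably chosen signals.

\section{White noise}\label{sec:white}

Let $A$ be compact, with singular values satisfying $k^a\sigma_k\to1$ for some $a>0$. We observe
\[
 y_k=\sigma_k\langle x,v_k\rangle+\eps\xi_k,\qquad k\ge1,
\]
with independent standard normal variables $\xi_k$. All maps in this section are measurable. By the proof of Proposition~\ref{prop:split}, $\mathbb E\,d_\beta(x-B(y))^2$ is the least mean squared error at $x$ after post-processing with budget $\beta$.

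Set $\varrho=a(1+\nu)$, $N=\eps^{-2/(2\varrho+1)}$ and $\delta_\eps=\eps\sqrt N$. The classical minimax rate on $S_\nu$ is $\delta_\eps^s=\eps N^{a+1/2}$. Pinsker's constant \cite{Pinsker} for estimating $Ax$ is
\[
 \mathsf P=\frac{\varrho}{\varrho+1}\,t_*,\qquad t_*=\Bigl(\frac{(\varrho+1)(2\varrho+1)}{\varrho}\Bigr)^{1/(2\varrho+1)}.
\]
Let $\mathcal T$ be the set of measurable $\tau\colon(0,\infty)\to[0,\infty)$ with $\int t^{2\varrho}\tau(t)\,dt\le1$. Define
\[
 W_\lambda(t)=\frac{\lambda t^{2a}}{\lambda+t^{2a}},\qquad
 \Phi(b)=\sup_{\lambda\ge0,\ \tau\in\mathcal T}\Bigl\{\int_0^\infty W_\lambda\,\frac{\tau}{1+\tau}\,dt-\lambda b^2\Bigr\}.
\]
Splitting at $t=1$ shows that the integral is at most $2$.

\begin{theorem}[Asymptotic cost of the budget]\label{thm:white}
Fix $\nu>0$ and $b\ge0$, and let $\beta=b\delta_\eps$.
\begin{enumerate}
\item As $\eps\to0$,
\[
 \inf_B\sup_{x\in S_\nu}\mathbb E\,d_\beta(x-B(y))^2=(\Phi(b)+o(1))\,\delta_\eps^{2s}.
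\]
\item $\Phi(b)>0$ if and only if $b^2<\mathsf P$.
\item If $b^2>\mathsf P$, there is $c>0$ such that, for all small $\eps$, some linear filter $B$ has the following property. For every estimator $R$ there is a map $f$ with budget $\beta$ such that
\[
 \bigl(\mathbb E\|f(By)-x\|^2\bigr)^{1/2}\le\bigl(\mathbb E\|R(y)-x\|^2\bigr)^{1/2}+e^{-cN}\qquad\text{for all }x\in S_\nu.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We combine a dual formula for $d_\beta$ with Pinsker's Gaussian priors \cite{Pinsker} and blockwise shrinkage \cite{CT}. Put $t_k=\sigma_k^{-1/a}/N$, so that $N^{-1}\#\{k:t_k\le t\}\to t$. Put $\vartheta_k=\sigma_k\langle x,v_k\rangle/\eps$. We observe $Z_k=\vartheta_k+\xi_k$, and the condition $x\in S_\nu$ reads $N^{-1}\sum t_k^{2\varrho}\vartheta_k^2\le1$. Lagrange duality gives
\[
 d_\beta(w)^2=\sup_{\mu\ge0}\Bigl\{\sum_k\frac{\mu\sigma_k^2}{1+\mu\sigma_k^2}\langle w,v_k\rangle^2-\mu\beta^2\Bigr\}.
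\]
Slater's condition holds for $\beta>0$, and the case $\beta=0$ follows by letting $\mu\to\infty$. With $n_k=\sigma_k\langle x-B(y),v_k\rangle/\eps$ and $\mu=N^{2a}\lambda$, this becomes
\begin{equation}\label{eq:dual}
 \delta_\eps^{-2s}d_\beta(x-B(y))^2=\sup_{\lambda\ge0}\Bigl\{\frac1N\sum_kW_\lambda(t_k)n_k^2-\lambda b^2\Bigr\}.
\end{equation}

\emph{Lower bound in (a).} Fix $\lambda$ and $\tau$. By approximation, we may assume that $\tau$ is continuous with compact support in $(0,\infty)$ and that $\int t^{2\varrho}\tau<1$. Give the $\vartheta_k$ independent centered normal priors with variances $\tau(t_k)$. Then $x\in S_\nu$ with probability tending to one. Given the data, the $\vartheta_k$ are independent and normal with variances $p_k=\tau(t_k)/(1+\tau(t_k))$.

By Anderson's inequality \cite{Anderson}, translating a symmetric convex set does not increase its centered Gaussian measure. For every $B$ and $u$, therefore,
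\[
 \mathbb P\Bigl(\frac1N\sum_kW_\lambda(t_k)n_k^2\le u\Bigr)\le\mathbb P\Bigl(\frac1N\sum_kW_\lambda(t_k)p_k\xi_k^2\le u\Bigr).
\]
The right-hand side tends to zero if $u<\int W_\lambda\tau/(1+\tau)$, by the law of large numbers. Together with \eqref{eq:dual}, this proves the lower bound.

\emph{Upper bound in (a).} Fix $\eta>0$ and points $b_j=(1+\eta)^jb_0>0$ for $0\le j\le J$. Estimate $\vartheta_k$ by $Z_k$ if $t_k\le b_0$, and by zero if $t_k>b_J$. These indices contribute at most $b_0^{1+2a}+b_J^{2a-2\varrho}+o(1)$ to $\delta_\eps^{-2s}\mathbb E\|x-B(y)\|^2$. Since $d_\beta$ is $1$-Lipschitz, their effect is arbitrarily small if $b_0$ is small and $b_J$ is large.

The block $b_{j-1}<t_k\le b_j$ contains $m_j\sim N(b_j-b_{j-1})$ indices. On this block use the estimate $(1-m_j/\|Z^{(j)}\|^2)_+Z^{(j)}$. The numbers $\tau_j=\|\vartheta^{(j)}\|^2/m_j$ are uniformly bounded on $S_\nu$. Also, $\|\xi^{(j)}\|^2/m_j\to1$ and $\langle\vartheta^{(j)},\xi^{(j)}\rangle/m_j\to0$ in mean square, uniformly on $S_\nu$. The shrinkage factor therefore differs from $\tau_j/(1+\tau_j)$ by a bounded term that tends to zero in probability. It follows that
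\[
 \sup_{x\in S_\nu}\mathbb E\,\Bigl|\frac{\|n^{(j)}\|^2}{m_j}-\frac{\tau_j}{1+\tau_j}\Bigr|\to0.
\]
For small $\eps$, the step function $\tau$ with values $(1+\eta)^{-2\varrho-1}\tau_j$ on $(b_{j-1},b_j]$, and zero elsewhere, belongs to $\mathcal T$. For $t$ and $t_k$ in the same interval, $W_\lambda(t_k)\le\min\{b_J^{2a},(1+\eta)^{2a}W_\lambda(t)\}$ for all $\lambda$. Put $q=(1+\eta)^{2a+2\varrho+1}$. The expectation of \eqref{eq:dual}, with the sum restricted to the blocks, is then at most
\[
 \sup_{\lambda\ge0}\Bigl\{q\int W_\lambda\frac\tau{1+\tau}-\lambda b^2\Bigr\}+o(1)\le\Phi(b)+2(q-1)+o(1).
\]
Letting $\eta\to0$, $b_0\to0$ and $b_J\to\infty$ proves (a).

\emph{Proof of (b).} Let $\ell(t)=(1-(t/t_*)^\varrho)_+$. Direct integration gives $\int\ell=\int\ell^2+t_*^{-2\varrho}=\mathsf P$ and $\ell/(1-\ell)\in\mathcal T$. The inequality $\tau/(1+\tau)\le\ell^2+(1-\ell)^2\tau$ now shows that
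\[
 \max_{\tau\in\mathcal T}\int\frac{\tau}{1+\tau}=\mathsf P,
\]
with maximizer $\ell/(1-\ell)$. The claim follows because $W_\lambda/\lambda\le1$ and $W_\lambda/\lambda\uparrow1$ as $\lambda\downarrow0$.

\emph{Proof of (c).} Estimate $\vartheta_k$ by $\ell(t_k)Z_k$. Then $\|A(x-By)\|/\eps=\|n\|$ is a $1$-Lipschitz function of finitely many $\xi_k$, and $\mathbb E\|n\|^2\le N(\mathsf P+o(1))$ uniformly on $S_\nu$. By Gaussian concentration, $x-By\in K_\beta$ outside an event of probability at most $e^{-c'N}$. The fourth moment of $\|x-By\|$ is uniformly bounded, so $\mathbb E\,d_\beta(x-By)^2\lesssim e^{-c'N/2}$.

Where $\ell(t_k)=0$, replace the coefficient $\langle By,v_k\rangle=0$ by $2^{-k}e^{-N}y_k$. This changes $By$ by $\mathcal O(e^{-N})$ in root mean square and makes $y$ a measurable function of $By$. Thus $R(y)=F(By)$ almost surely for some $F$, and \eqref{eq:project} proves (c).
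\end{proof}

\begin{remark}[Random and worst-case noise]\label{rem:random}
The critical budget $\eps\sqrt{\mathsf PN}$ is the asymptotic minimax error for estimating the noise-free data. With $m\gg N$ measurements, it is much smaller than the norm of the noise, which is about $\eps\sqrt m$. The experiments in \cite{FGH} use noise with a random direction. Their good performance at $\beta=\delta$ therefore does not conflict with our worst-case lower bounds.
\end{remark}

\section{Limited-angle tomography and invisible singularities}\label{sec:ct}

We return to the noise model \eqref{eq:ip}. Images are now denoted by $u$, and $x\in\R^2$ is the spatial variable.

\subsection{The limited-angle Radon transform}

Let $\Omega$ be the open unit disk and $I$ a closed interval of angles with $0<|I|<\pi$. The transform $\mathcal R_I$ integrates over the lines with normal $\omega(\varphi)=(\cos\varphi,\sin\varphi)$, $\varphi\in I$. Let $V=\{t\omega(\varphi):t\in\R,\ \varphi\in I\}$. By the Fourier-slice theorem,
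\begin{equation}\label{eq:slice}
 \|\mathcal R_Iv\|_{L^2(I\times\R)}^2=\frac1{2\pi}\int_V\frac{|\widehat v(\xi)|^2}{|\xi|}\,d\xi\lesssim\|v\|_{L^1}^2+\|v\|_{L^2}^2.
\end{equation}
We take for $A$ the restriction of $\mathcal R_I$ to $X=L^2(\Omega)$. It is bounded and injective \cite{Natterer}. Where convenient, we extend it to complex-valued functions. The following estimate is of the wave packet type that is standard in the study of instability; compare \cite{KRS}.

\begin{lemma}[Nearly invisible test functions]\label{lem:packet}
Let $W\subset\R^2\setminus V$ be a closed disk and $\chi\in C_c^\infty(\Omega)$. For $\lambda\ge1$, let $m_\lambda$ be the convolution of $\mathbf 1_{\lambda W}$ with $(2\pi\lambda)^{-1}e^{-|\xi|^2/(2\lambda)}$. There are $c,C>0$ such that, for all $\phi\in L^2(\R^2)$, the function $\psi=m_\lambda(D)(\chi\phi)$ satisfies
\[
 \|\psi\|_{L^2}\le C\|\phi\|_{L^2},\qquad\|A(\psi|_\Omega)\|\le Ce^{-c\lambda}\|\phi\|_{L^2}.
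\]
\end{lemma}

\begin{proof}
The first bound follows from $0\le m_\lambda\le1$. The distance from $\lambda W$ to $V$ is proportional to $\lambda$, so $m_\lambda\le e^{-c\lambda}$ on $V$. By \eqref{eq:slice}, $\|\mathcal R_I\psi\|\lesssim e^{-c\lambda}\|\phi\|$. The convolution kernel of the Fourier multiplier $m_\lambda(D)$ is bounded by $C\lambda^2e^{-\lambda|x|^2/2}$. After decreasing $c$, the $L^1$ and $L^2$ norms of $\psi$ outside $\Omega$ are therefore at most $Ce^{-c\lambda}\|\phi\|$. Apply \eqref{eq:slice} to this part of $\psi$.
\end{proof}

\subsection{The budget required for invisible singularities}

\begin{theorem}[Microlocal converse theorem]\label{thm:micro}
Let $u\in L^2(\Omega)$ and $q>1/2$. Assume one of the following as $\delta\to0$:
\begin{enumerate}[label=(\roman*)]
\item $D_{\delta,b\delta}(B_\delta,u)=\mathcal O(|\log\delta|^{-q})$ for a spectral family $(B_\delta)$ and some $0\le b<1$;
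\item $D_{\delta,\delta}(T_{\alpha(\delta)},u)=\mathcal O(|\log\delta|^{-3q})$ for a parameter choice with $\alpha(\delta)\ge\delta^2$.
\end{enumerate}
Let $0<t<q-1/2$. For every $\chi\in C_c^\infty(\Omega)$ and $\xi_0\notin V$, there is a conic neighborhood $\Xi$ of $\xi_0$ with
\begin{equation}\label{eq:micro}
 \int_\Xi|\widehat{\chi u}(\xi)|^2|\xi|^{2t}\,d\xi<\infty.
\end{equation}
In particular, a H\"older rate in (i) or (ii) implies $\mathrm{WF}(u)\cap(\Omega\times(\R^2\setminus V))=\varnothing$.
\end{theorem}

\begin{proof}
Let $\Delta(\sigma)=\|AE_\sigma u\|\le\sigma\|u\|$. We first show that $\Delta(\sigma)/\sigma\lesssim|\log\sigma|^{-q}$ for small $\sigma$, and may assume $\Delta(\sigma)>0$. In case (i) this follows from \eqref{eq:erase}. In case (ii), Lemma~\ref{lem:bias} with $\delta=\Delta(\sigma)/2$ gives
\[
 D_{\delta,\delta}(T_{\alpha(\delta)},u)\ge\frac{\delta^3}{\sigma(\sigma^2+\delta^2)}\gtrsim\Bigl(\frac{\Delta(\sigma)}\sigma\Bigr)^3,
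\]
with the same conclusion. Summing the squares in \eqref{eq:dyadic} yields $\|E_\sigma u\|\lesssim|\log\sigma|^{1/2-q}$.

We may assume that $\chi$ is real. Choose $W$ centered at $\xi_0$, and let $\psi$ be as in Lemma~\ref{lem:packet}. Since $A$ is injective,
\[
 |\langle u,\psi\rangle|\le\|E_\sigma u\|\,\|\psi\|+\sigma^{-1}\|u\|\,\|A(\psi|_\Omega)\|.
\]
Take $\sigma=e^{-c\lambda/2}$ and then the supremum over $\|\phi\|\le1$. This gives $\|\chi\,m_\lambda(D)u\|\lesssim\lambda^{1/2-q}$.

Let $W'$ be a smaller concentric disk. The function $1-m_\lambda$ is exponentially small within a distance $c'\lambda$ of $\lambda W'$, and $\widehat\chi$ decreases rapidly. Hence $\widehat\chi*((1-m_\lambda)\widehat u)$ decays faster than every power of $\lambda$, uniformly on $\lambda W'$. Therefore
\[
 \int_{\lambda W'}|\widehat{\chi u}|^2\,d\xi\lesssim\lambda^{1-2q}.
\]
For $\kappa>1$ close to one, the sets $\kappa^jW'$, $j\ge0$, cover a conic neighborhood $\Xi$ of $\xi_0$ up to a bounded set. Summation proves \eqref{eq:micro}. The cone $\Xi$ does not depend on $q$, which gives the last assertion.
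\end{proof}

To see the size of the resulting gap, fix $c_0\in(0,1/2)$. Let $M_{\mathrm{ell}}$ consist of the images $h\mathbf 1_G$, where $h\in[c_0,1]$ and $G\subseteq\{|x|\le1-c_0\}$ is a filled ellipse with semiaxes at least $c_0$. This class is compact in $L^2(\Omega)$.

\begin{corollary}[Logarithmic and H\"older rates for ellipses]\label{cor:ellipse}
\leavevmode
\begin{enumerate}
\item There is a parameter choice with $\alpha(\delta)\to0$ and $\delta^2/\alpha(\delta)\to0$ such that, for every $b>1$,
\[
 \E_{\delta,b\delta}(T_{\alpha(\delta)},M_{\mathrm{ell}})=\mathcal O(\delta^{1/2}).
\]
\item For every such parameter choice, every $u\in M_{\mathrm{ell}}$ and every $q>3$, the error $\E_{\delta,\delta}(T_{\alpha(\delta)},u)$ is not $\mathcal O(|\log\delta|^{-q})$.
\item For every spectral family, every $b<1$, every $u\in M_{\mathrm{ell}}$ and every $q>1$, the error $\E_{\delta,b\delta}(B_\delta,u)$ is not $\mathcal O(|\log\delta|^{-q})$.
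\end{enumerate}
\end{corollary}

\begin{proof}
We use the classical relation between projections and moments \cite{Natterer,MKW}. The $k$th moment of the projection at angle $\varphi$ equals $\int(x\cdot\omega(\varphi))^ku(x)\,dx$. The functions $\cos^i\varphi\,\sin^{k-i}\varphi$, $0\le i\le k$, are linearly independent on $I$. Hence the moments of $u$ of order at most two are bounded linear functionals of $Au$.

For $G=\{x:(x-x_0)^\top\Sigma^{-1}(x-x_0)\le1\}$, the image $h\mathbf 1_G$ has mass $h\pi\sqrt{\det\Sigma}$, mean $x_0$ and covariance $\Sigma/4$. On $M_{\mathrm{ell}}$, the parameters $(h,x_0,\Sigma)$ are thus Lipschitz functions of these moments. It follows that
\[
 \|u-u'\|_{L^2}^2\le\|u-u'\|_{L^1}\lesssim\|A(u-u')\|\qquad(u,u'\in M_{\mathrm{ell}}).
\]
Now \eqref{eq:modulus} and Theorem~\ref{thm:above}(b) prove (a).

If (b) or (c) failed, Theorem~\ref{thm:micro} with $\chi=1$ on $G$ would give $\int_\Xi|\widehat u|^2|\xi|\,d\xi<\infty$ on an open cone. However, $|\widehat u(\xi)|$ is a positive multiple of $|J_1(r)|/r$ with $r=|\Sigma^{1/2}\xi|$. By the asymptotics of the Bessel function $J_1$, the integral diverges.
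\end{proof}

\subsection{Arbitrary initial reconstructions}

A logarithmic obstruction also holds for filtered backprojection, total variation and every other initial method, at a suitably chosen image. Let $\mathcal L$ be the set of functions on $\R^2$ that vanish outside $\Omega$ and have Lipschitz constant at most one. It is compact in $L^2(\Omega)$. By the proof of Theorem~\ref{thm:above}, the defect on $\mathcal L$ can be made zero for every $b>1$.

\begin{theorem}[Logarithmic lower bound]\label{thm:any}
For every family $(B_\delta)$ of maps $Y\to X$ and every $0\le b<1$, there is $u\in\mathcal L$ with
\[
 \limsup_{\delta\to0}|\log\delta|^9\,D_{\delta,b\delta}(B_\delta,u)>0.
\]
\end{theorem}

\begin{proof}
We may assume $b>0$. Fix $\kappa\in(b,1)$.

\emph{Step 1.} We claim that for infinitely many $j$ there is $w_j\in\mathcal L$ with
\begin{equation}\label{eq:claim}
 \|Aw_j\|\le\kappa^j,\qquad d_{\kappa^{j+1}}(w_j)\ge j^{-8}.
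\end{equation}
Suppose this fails for all large $j$. We construct a nonzero element of $\ker(A)$.

Take $\xi_0\notin V$ and $\chi\in C_c^\infty(\Omega)$ equal to one near the origin. For a small fixed $c_1>0$ and large $\lambda$, the function
\[
 c_1\lambda^{-1}\chi(x)e^{-\lambda|x|^2/2}\cos(\lambda\xi_0\cdot x)
\]
has Lipschitz constant at most $1/2$ and $L^2$ norm of order $\lambda^{-3/2}$. Without the cutoff, its Fourier transform is a sum of two Gaussians of variance $\lambda$ centered at $\pm\lambda\xi_0$. The cutoff changes it by an exponentially small amount in $L^1$ and $L^2$. By \eqref{eq:slice}, its data have norm $\mathcal O(e^{-c\lambda})$. Taking $\lambda$ to be a large fixed multiple of $n$, we obtain, for all large $n$, a function $h_n$ with
\[
 \Lip(h_n)\le1/2,\qquad\|Ah_n\|\le\kappa^n,\qquad\|h_n\|\gtrsim n^{-3/2}.
\]

Let $\rho_\tau$ be a standard nonnegative mollifier of radius $\tau$. Define $Q_jv=\rho_\tau*v(\cdot/(1-\tau))$ with $\tau=j^{-3}$. This operator preserves support in $\overline\Omega$ and does not increase the $L^2$ norm. By \eqref{eq:slice}, $\|AQ_jv\|\le\|Av\|$. For $h\in\mathcal L$ and $r\in L^2(\Omega)$, we also have
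\[
 \Lip(Q_jh)\le\Lip(h)+Cj^{-3},\qquad\|Q_jh-h\|\le Cj^{-3},\qquad\Lip(Q_jr)\le Cj^6\|r\|,
\]
where the last bound uses $\|\nabla\rho_\tau\|_{L^2}\lesssim\tau^{-2}$.

Fix a large $n$ and put $h_{j+1}=Q_jP_{\kappa^{j+1}}(h_j)$ for $j\ge n$. Then $\|Ah_j\|\le\kappa^j$. As long as $h_j\in\mathcal L$, the failure of \eqref{eq:claim} gives $\|h_j-P_{\kappa^{j+1}}(h_j)\|\le j^{-8}$, and hence
\[
 \Lip(h_{j+1})\le\Lip(h_j)+Cj^{-2},\qquad\|h_{j+1}-h_j\|\le Cj^{-3}.
\]
For large $n$, all $h_j$ therefore belong to $\mathcal L$. They converge to a function $h$ with $Ah=0$ and $\|h-h_n\|\le Cn^{-2}<\|h_n\|$. This contradicts injectivity and proves the claim.

\emph{Step 2.} Put $v_j=w_j/j$ and $\delta_j=\kappa^{j+1}/(bj)$. Then $\|Av_j\|<\delta_j$, $d_{b\delta_j}(v_j)\ge j^{-9}$ and $\|v_j\|\to0$. Pass to an infinite set of indices so sparse that, with all sums taken over this set,
\[
 \sum_j\frac1j\le1,\qquad\sum_{i>j}\|v_i\|\le\tfrac12j^{-9},\qquad\sum_{i\ge j}\|Av_i\|\le\delta_j.
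\]
We choose signs $\epsilon_j$ successively. Given $u_j=\sum_{i<j}\epsilon_iv_i$, Lemma~\ref{lem:dist}(a) provides $\epsilon_j$ with
\[
 d_{b\delta_j}\bigl(u_j+\epsilon_jv_j-B_{\delta_j}(Au_j)\bigr)\ge j^{-9}.
\]
The image $u=\sum_j\epsilon_jv_j$ belongs to $\mathcal L$, and $Au_j$ is admissible for $u$ at noise level $\delta_j$. Hence $D_{\delta_j,b\delta_j}(B_{\delta_j},u)\ge j^{-9}/2$. Since $|\log\delta_j|\asymp j$, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under worst-case noise, the gain of data-proximal networks changes in kind when the budget passes the noise level. With a fixed fraction of the noise level, the classical minimax bounds persist up to a constant, and so do the converse theorems for the methods treated in Section~\ref{sec:converse}. Any fixed multiple larger than one permits the optimal error on a compact signal class. For ellipses in limited-angle tomography, this is the difference between a logarithmic and a H\"older rate. For white noise on source sets, the role of the noise level is taken by the minimax error for estimating the noise-free data.

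Several questions remain. We have not bounded the size, the Lipschitz constants or the training cost of the networks used in the upper bounds. The converse theorem at every signal is not established for total variation. Finally, the lower bounds in Section~\ref{sec:ct} hold along sequences of noise levels, and we do not claim that their logarithmic exponents are optimal.

\end{document}
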